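# When coarsening erases the benefit of a sparse graph: a minimax threshold for covariance and linear manifold estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate functional data are usually analysed after regions have been merged and basis expansions truncated. We ask whether a sparse graph at the finer scale still helps when only the coarse data are kept. Let $p$ fine-scale coefficients follow a Gaussian graphical model with degree at most $d\ge3$ and condition number at most $\kappa$, both fixed. The coefficients are merged in pairs, or every second one is discarded. We prove that the coarse covariance matrix can be estimated from $n$ subjects, in spectral norm and at a rate polynomial in $\log(np)/n$, if and only if

$$\kappa<\kappa_d=\frac{d+2\sqrt{d-1}}{d-2\sqrt{d-1}}.$$

Above $\kappa_d$ the minimax risk is, up to logarithmic factors, the unstructured rate $\min(1,\sqrt{p/n})$, even when the graph is known. The logarithms disappear once $\kappa$ exceeds an absolute constant. For a linear manifold whose eigengap is a suitable negative power of $\log p$, the worst-case sample size jumps from polylogarithmic in $p$ below $\kappa_d$ to more than $p$ above it. The cause is an exact representation. Above $\kappa_d$, a fully dense rank-one spike of inverse polylogarithmic strength is a marginal of such a sparse model, with nearly linearly many nodes.

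**Keywords:** Multiscale functional data, Gaussian graphical model, Latent variables, Minimax lower bound, Ramanujan graph

## 1 Introduction

Brain imaging studies record many signals on few subjects. Voxels are pooled into regions of interest, and each regional curve is reduced to a few coefficients. A sparse conditional independence graph is then expected to make up for the small sample.

This work is motivated by Pircalabelu and Claeskens (2022), who study six subjects at two nested scales, with 64 and 122 regions. They use sparse graphs to estimate the linear manifold of Chiou and Müller (2014), that is, the time-varying linear combinations of the signals with the least variance. Their aim is to handle more functions than subjects. With $M$ functions, however, their error bound for the manifold is informative only when $n\gg M^3$, and they point out this loss.

If the graph has bounded degree at an observed scale, standard arguments remove the loss. The deeper difficulty is that the analyst chooses the scale, and sparsity does not survive merging or truncation. The natural hope is that a sparse graph at a finer, unobserved scale leaves enough structure for estimation with $n\ll M$.

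We determine when this hope is justified. The dividing line is $\kappa_d$, the bound on the ratio of nonzero Laplacian eigenvalues of a non-bipartite Ramanujan graph (see Batson et al., 2012). For pairwise merging or truncation, with $d$ and $\kappa$ fixed, the spectral-norm minimax risk for the coarse covariance matrix behaves as follows.

| Data | Condition number | Minimax risk |
|---|---|---|
| fine | any $\kappa$ | $O(\sqrt{\log p/n})$ |
| coarse | $\kappa<\kappa_d$ | $O(\{\log(np)/n\}^{\alpha})$ for some $\alpha>0$ |
| coarse | $\kappa=\kappa_d$ | $\min(1,\sqrt{p/n})$, up to a factor $\min(n,p)^{o(1)}$ |
| coarse | $\kappa>\kappa_d$ | $\min(1,\sqrt{p/n})$, up to logarithms |
| coarse | $\kappa\ge\kappa_0$, an absolute constant | $\min(1,\sqrt{p/n})$, up to constants |

The first two rows follow from known techniques. The contribution lies in the last three, which apply to every estimator, including one that is told the graph. Merely halving the resolution can make the sample covariance matrix essentially minimax.

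The lower bounds come from a new fact about Gaussian graphical models. A global effect, with equal strength between all pairs of variables, can arise exactly from local and well-conditioned interactions, with no hub.

Section 2 describes the model and related work, and Section 3 gives the estimators. The results are stated in Section 4 and related to the imaging example in Section 5. Sections 6 and 7 contain extensions and a discussion. The proofs are in the Supplementary Materials.

## 2 Graph-informed linear manifolds after coarsening

Suppose that each fine-scale function has a finite expansion in known, bounded, orthonormal functions. Collect all coefficients in $\xi^{\rm f}\sim N_p(0,\Sigma^{\rm f})$ and put $\Theta^{\rm f}=(\Sigma^{\rm f})^{-1}$. The graph has one node per coefficient, and an edge wherever $\Theta^{\rm f}$ has a nonzero off-diagonal entry.

The coarse coefficients are $\xi^{\rm c}=B\xi^{\rm f}$, with covariance matrix $\Sigma^{\rm c}=B\Sigma^{\rm f}B^\top$ and concentration matrix $\Theta^{\rm c}=(\Sigma^{\rm c})^{-1}$. For even $p$, the two simplest choices are

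$$\text{merging: }\ \xi_i^{\rm c}=(\xi^{\rm f}_{2i-1}+\xi^{\rm f}_{2i})/\sqrt2,\qquad\text{truncation: }\ \xi^{\rm c}_i=\xi^{\rm f}_{2i-1}.\tag{1}$$

The first pools two regions. The second keeps the first of two coefficients of each function.

Write the coarse functions as $U_j(t)=\sum_{l=1}^L\xi^{\rm c}_{jl}\phi_l(t)$, for $j=1,\dots,M$ and $t$ in a compact interval. Expand weight functions $\beta_j(t)$ in a fixed finite system $\psi$ of bounded orthonormal functions. The integrated variance of $\sum_j\beta_j(t)U_j(t)$ is then a quadratic form in the coefficients of the weights, with matrix

$$\mathbf A=\int\Phi(t)^\top\Sigma^{\rm c}\,\Phi(t)\,dt,\qquad \Phi(t)=I_M\otimes\phi(t)\psi(t)^\top.\tag{2}$$

As in Pircalabelu and Claeskens (2022), the manifold is described by eigenvectors of $\mathbf A$. Let $\Pi$ be the projection onto those with the $K$ smallest eigenvalues. The *eigengap* is the distance between these eigenvalues and the rest.

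Several lines of work are related. For fully observed sparse models, see Cai et al. (2011) for estimation and Cai et al. (2016) for optimal rates. Han et al. (2014) show that regional means and principal components can change the graph, and Wilms and Bien (2022) estimate aggregations under which the graph simplifies. Neither paper gives a minimax cost for coarsening. Chandrasekaran et al. (2012) allow a few latent variables, which may have high degree. Here there are many, and every degree is bounded.

The closest antecedent of our construction comes from operator algebras. On an expander, the averaging projection is a norm limit of local operators, a so-called ghost projection (Higson et al., 2002). Such approximations need a growing range as their error decreases. We obtain the projection exactly, as a Schur complement, with fixed degree and any condition number above $\kappa_d$.

## 3 Obtaining the estimators

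The upper bounds use the following procedure. Put $\theta=(\kappa-1)/(\kappa+1)$.

**Step 1:** Compute $\mathbf S=n^{-1}\sum_i\xi_i\xi_i^\top$ from $n$ independent subjects at the observed scale.

**Step 2:** With fine data, let $\hat\Theta$ minimize the largest absolute entry of $\Theta^{-1}-\mathbf S$ over matrices satisfying conditions (a) and (b) below. Set $\hat\Sigma^{\rm c}=B\hat\Theta^{-1}B^\top$.

**Step 3:** With coarse data, put $t=C_0\sqrt{\log(np)/n}$ for a large constant $C_0$. Set to zero the entries of $\mathbf S$ with modulus at most $2t$. Clip the eigenvalues to $[(1+\theta)^{-1},(1-\theta)^{-1}]$ to obtain $\hat\Sigma^{\rm c}$.

**Step 4:** Insert $\hat\Sigma^{\rm c}$ in (2), and let $\hat\Pi$ be the corresponding projection.

## 4 Theoretical properties

**Regularity conditions.** Fix $d\ge3$, $\kappa>1$ and $w\ge1$.

(a) The eigenvalues of $\Theta^{\rm f}$ lie in $[1-\theta,1+\theta]$. Up to scaling, this says that its condition number is at most $\kappa$.

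(b) The graph of $\Theta^{\rm f}$ has maximum degree at most $d$.

(c) The matrix $B$ is known. Its rows are unit vectors with disjoint supports of size at most $w$.

Write $\|\cdot\|$ for the spectral norm. Define $\mathcal R^{\rm f}$ and $\mathcal R^{\rm c}$ as

$$\inf_{\hat\Sigma}\ \sup_{\Theta^{\rm f}\text{ satisfying (a), (b)}}\mathrm E\|\hat\Sigma-\Sigma^{\rm c}\|,$$

where $\hat\Sigma$ uses $n$ fine or $n$ coarse observations, respectively. By clipping eigenvalues and inverting, the risks for $\Theta^{\rm c}$ are the same up to constants. Positive constants $c,C$ never depend on $n$ or $p$.

**Proposition 1.** *Under (a)–(c), with $p\ge2$, Step 2 gives $\mathcal R^{\rm f}\le C\sqrt{\log p/n}$. If $\kappa<\kappa_d$, Step 3 gives*

$$\mathcal R^{\rm c}\le C\Big(\frac{\log(np)}n\Big)^{\alpha},\qquad\alpha=\frac{-\log(\rho\sqrt{d-1})}{2\log(\sqrt{d-1}/\rho)}>0,\qquad\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

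The second bound combines the polynomial approximation of Demko et al. (1984) with the thresholding argument of Bickel and Levina (2008). Its role is to show that the next two results are sharp in $\kappa$.

**Proposition 2 (exact representation).**

*(i) Let $\kappa>\kappa_d$. There are constants $a>1$ and $C$ such that the following holds for all large $k$. Let $N=2^k$, $|\varepsilon|\le k^{-C}$ and $v\in\{\pm N^{-1/2}\}^N$. Then some Gaussian model satisfying (a) and (b), on at most $Nk^C$ nodes, has a marginal on $N$ nodes whose concentration matrix is exactly*

$$aI_N+\varepsilon vv^\top.$$

*(ii) There are absolute constants $\kappa_0,c,C$ such that, for $d=3$ and $\kappa=\kappa_0$, the same conclusion holds with at most $CN$ nodes and any $0<\varepsilon\le c$. Here $N=q(q^2-1)/2$ for a prime $q\equiv1\pmod4$, and $a>0$ may depend on $\varepsilon$.*

For $\varepsilon\neq0$ the marginal graph is complete, and all its edges have the same strength. For $\varepsilon<0$ the marginal is a one-factor model. No amount of data on these $N$ variables can therefore distinguish such a global factor from purely local hidden interactions.

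**Proposition 3 (minimax lower bounds).** *Let $B$ be either map in (1), and let $n\wedge p=\min(n,p)$ be sufficiently large. Put $r_{n,p}=\min(1,\sqrt{p/n})$.*

*(i) If $\kappa>\kappa_d$, then $\mathcal R^{\rm c}\ge\{\log(n\wedge p)\}^{-C}\,r_{n,p}$.*

*(ii) For each $\omega>0$ there is $\kappa'<\kappa_d$ such that $\mathcal R^{\rm c}\ge(n\wedge p)^{-\omega}\,r_{n,p}$ whenever $\kappa\ge\kappa'$ and $n\wedge p\ge C(d,\omega)$.*

*(iii) If $\kappa\ge\kappa_0$, then $\mathcal R^{\rm c}\ge c\,r_{n,p}$.*

*These bounds hold even if the graph and the absolute values of all entries of $\Theta^{\rm f}$ are known.*

The clipped sample covariance matrix has risk at most $Cr_{n,p}$, which gives the matching upper bounds. Taking $p=n$ in (ii) shows that **a rate polynomial in $\log(np)/n$ is attainable from the coarse data if and only if $\kappa<\kappa_d$**. It also shows that the best exponent tends to zero as $\kappa\uparrow\kappa_d$.

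**Proposition 4 (linear manifolds).**

*(i) If the eigengap is at least $\gamma$, then in either case of Proposition 1, $\mathrm E\|\hat\Pi-\Pi\|$ is at most $C/\gamma$ times the bound given there.*

*(ii) Let $L=K=1$ and $\psi=\phi$, let $B$ be either map in (1), and let $\kappa>\kappa_d$. For large $p$ and all $n\le p$, every estimator based on coarse data has $\mathrm E\|\hat\Pi-\Pi\|\ge c$ in some model satisfying (a) and (b) with eigengap at least $(\log p)^{-C}$.*

*(iii) For truncation and $\kappa\ge\kappa_0$, the conclusion of (ii) holds for $n\le cp$ with eigengap at least $c$.*

In the setting of (ii), polylogarithmically many subjects suffice at the fine scale, while $p$ subjects do not suffice at the coarse scale.

## 5 Implications for the fMRI example

The threshold is low: $\kappa_3\approx34$, $\kappa_5=9$ and $\kappa_{10}=4$. The graphs fitted by Pircalabelu and Claeskens (2022) have 128 and 244 nodes, with about 89% and 94% of the edges absent. Both have average degree near 14 or 15, and $\kappa_{15}\approx3$.

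At such degrees, sparsity at an unobserved finer scale guarantees a polynomial rate only under very weak dependence. This is a worst-case statement and says nothing about whether those particular data are hard. It does support fitting the graph at the finest sparse scale available and deriving the coarse manifolds from that fit, as in Step 2.

## 6 Extensions

*Graphs of slow growth.* The proof of the second bound in Proposition 1 uses the degree only to count nodes in balls. If balls of radius $r$ contain at most $Cb^r$ nodes for some $b>1$, it gives a polynomial rate whenever $b\rho^2<1$. Graphs of polynomial growth, such as lattices, therefore admit a polynomial rate for every $\kappa$.

*Nearly exact constraints.* Fix $0<\sigma<1$. In the proof of Proposition 2(ii), take $t=1$ and replace $2I$ by $(1+\sigma^2)I$. The marginal concentration matrix becomes proportional to $\sigma^2I+vv^\top$. The constraint $v$ then has less than $\sigma^2$ times the variance of any orthogonal direction. The proof of Proposition 4(iii) applies unchanged, with $\kappa_0$ and $c$ depending on $\sigma$. A linear sample size can thus be necessary even for a very tight constraint.

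## 7 Discussion

We have located the condition number at which one step of coarsening destroys the worst-case polynomial rates that a bounded-degree Gaussian graph provides. The lower bounds hold with known bases and a known graph. The upper bounds do not account for estimating the bases.

Two questions remain open. We have not determined the best exponent below $\kappa_d$. Nor have we excluded a subpolynomially slow rate of consistency with $n\ll p$ when $\kappa_d\le\kappa<\kappa_0$.

---

# Supplementary Materials

Throughout, $b=d-1$. The conditions $\kappa<\kappa_d$, $\theta<2\sqrt b/d$ and $\rho\sqrt b<1$ are equivalent. To *eliminate* nodes is to take the Schur complement, which gives the marginal concentration matrix of the remaining nodes. We write $\mathbf 1_u$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, and $J=N^{-1}\mathbf 1\mathbf 1^\top$.

## 1 Proof of Proposition 1

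The losses are bounded, so we may assume that the stated bounds are small.

For fine data, Step 2 gives $\|\hat\Theta^{-1}-\Sigma^{\rm f}\|_{\max}\le2\|\mathbf S-\Sigma^{\rm f}\|_{\max}$, which has expectation $O(\sqrt{\log p/n})$. Now

$$\hat\Theta-\Theta^{\rm f}=\hat\Theta(\Sigma^{\rm f}-\hat\Theta^{-1})\Theta^{\rm f}.$$

The outer factors have absolute row sums at most $2\sqrt{d+1}$, and the left side has at most $2d+1$ nonzero entries per row. Hence $\mathrm E\|\hat\Theta-\Theta^{\rm f}\|\le C\sqrt{\log p/n}$. Invert and use $\|B\|=1$.

For coarse data, use the Chebyshev expansion

$$(1-\theta x)^{-1}=(1-\theta^2)^{-1/2}\Big\{1+2\sum_{j\ge1}\rho^jT_j(x)\Big\},\qquad|x|\le1.$$

It shows that $\Sigma^{\rm f}$ is within $C\rho^r$, in spectral norm, of a polynomial of degree $r$ in $\Theta^{\rm f}$. Each row of $\Sigma^{\rm c}$ therefore has nested index sets $I_r$, with $|I_r|\le3wb^r$, outside which its Euclidean norm is at most $C\rho^r$. Apply Cauchy–Schwarz on each $I_{j+1}\setminus I_j$ with $j\ge r$. As $\rho\sqrt b<1$,

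$$\sum_j\min(|\Sigma^{\rm c}_{ij}|,t)\le C\{b^rt+(\rho\sqrt b)^r\}\le Ct^{2\alpha},\qquad r=\Big\lfloor\frac{\log(1/t)}{\log(\sqrt b/\rho)}\Big\rfloor.$$

With probability at least $1-1/n$ we have $\|\mathbf S-\Sigma^{\rm c}\|_{\max}\le t$. Each thresholded entry then has error at most $3\min(|\Sigma^{\rm c}_{ij}|,t)$. The spectral norm of a symmetric matrix is at most its largest absolute row sum, and clipping at most doubles the error. $\square$

## 2 Proof of Proposition 2

For part (i), index the $N$ retained nodes by $\Lambda=\mathbb F_2^k$. The characters $\chi:\Lambda\to\{\pm1\}$ are eigenvectors of $J$, with eigenvalue one for the trivial character and zero otherwise.

Eliminating hidden nodes can only subtract a positive semidefinite matrix. We therefore express this function of $\chi$ through *nonnegative* combinations of resolvent quadratic forms (Sections 2.1–2.3). We then turn the expression into a sparse matrix (Section 2.4).

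Fix $0<y\le1/10$ and put

$$\mu=2\sqrt b+y<d,\qquad\mathcal I=[d,\ d+c_0\sqrt y],\qquad c_0=\frac{\sqrt b-1}{\sqrt b+2}.$$

Constants may depend on $d$ and $y$, but not on $k$.

### 2.1 A labelled graph

If the edges of a graph carry labels $g_e\in\Lambda$, let $W=W_\chi$ be its adjacency matrix with signs $\chi(g_e)$. The following lemma is a high-girth version of the abelian lifts of Jeronimo et al. (2021). Its concentration step follows Alon et al. (2002).

**Lemma 1.** *Fix an integer $R$. For all large $k$ there is a connected $d$-regular graph with $m\le k^C$ vertices and girth at least $30R$, with labels vanishing on a spanning tree, such that $\|W_\chi\|\le2\sqrt b+y/2$ for every nontrivial $\chi$.*

*Proof.* We use three published results.

- For every $g\ge3$ there is a $d$-regular graph of girth at least $g$ on at most $4b^g$ vertices (Erdős and Sachs, 1963).
- Let $d$ be fixed. Suppose every ball of radius $r$ in a $d$-regular graph on $m$ vertices contains at most one cycle, where $r/(\log\log m)^2\to\infty$. Then a uniformly random signing has norm at most $2\sqrt b+o(1)$ with probability tending to one (Mohanty et al., 2020).
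- For independent signs $\sigma$ and any set $\mathcal A$, one has $\Pr(\mathcal A)\Pr\{d_T(\sigma,\mathcal A)\ge t\}\le e^{-t^2/4}$. Here $d_T(\sigma,\mathcal A)=\sup_{\|\nu\|_2=1}\inf_{\sigma'\in\mathcal A}\sum_{e:\sigma_e\ne\sigma'_e}|\nu_e|$ (Talagrand, 1995).

Put $q=\lceil C_1\log k\rceil$ and take a connected component of a graph from the first result, with $g=2q+1$. Let $\mathcal A$ be the set of signings of norm at most $2\sqrt b+y/4$. The second result gives $\Pr(\mathcal A)\ge1/2$.

Suppose a signing $\sigma$ has a unit eigenvector $x$ whose eigenvalue exceeds $2\sqrt b+y/2$ in modulus. Closed walks of length $2q$ are those of the $d$-regular tree, so $(W^{2q})_{uu}\le(2\sqrt b)^{2q}$. Hence $x_u^2\le e^{-cq}$ for all $u$, and the sum of $x_u^2x_v^2$ over edges $uv$ is at most $de^{-cq}$.

For each $\sigma'\in\mathcal A$, comparing quadratic forms gives

$$y/4\le4\sum_{uv:\,\sigma_{uv}\ne\sigma'_{uv}}|x_ux_v|.$$

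Thus $d_T(\sigma,\mathcal A)\ge c'e^{cq/2}$. For large $C_1$, such signings have probability less than $2^{-k}$.

Choose the labels independently and uniformly. Each nontrivial character gives a uniform signing, so a union bound applies. Finally, replacing $g_{uv}$ by $g_{uv}+h_u+h_v$ preserves all spectra, and suitable $h_u\in\Lambda$ make the labels vanish on a spanning tree. $\square$

### 2.2 Subdividing edges

For an oriented edge $e=(u,v)$ and $\lambda\in\mathcal I$, put

$$s_e=\mathbf 1_u+\chi(g_e)\mathbf 1_v,\qquad\delta_e=\mathbf 1_u-\chi(g_e)\mathbf 1_v,\qquad G_\lambda=(\lambda I-W)^{-1}.$$

The inverse is used only for nontrivial $\chi$.

No vertex has room for another neighbour, so we subdivide edges. Take edges $e_1,\dots,e_r$, with $r\le4$, at mutual distance at least $R$. Let $X$ have columns $s_{e_i}$, and define

$$W'=\begin{pmatrix}W-XX^\top&\sqrt{b-1}\,X\\ \sqrt{b-1}\,X^\top&(\lambda-b+1)I_r\end{pmatrix}.$$

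Its graph is the original one with each $e_i$ subdivided by a new vertex. Eliminating the new vertices from $\lambda I-W'$ gives back $\lambda I-W$. By block inversion, the block of $(\lambda I-W')^{-1}$ on the new vertices is

$$(I_r+X^\top G_\lambda X)/(b-1).\tag{S1}$$

**Lemma 2.** *If $R=R(d,y)$ is large enough, then $\|W'\|\le\mu$ for all $\lambda\in\mathcal I$ and all nontrivial $\chi$.*

*Proof.* Let $U$ be the set of endpoints of the $e_i$. The Neumann series for $(\mu I\mp W)^{-1}$ converges geometrically, uniformly in the graph and in $\chi$. On $U\times U$, its first $R$ terms agree with those for $r$ disjoint signed $d$-regular trees.

As $R\to\infty$, the Schur complement of $\mu I\mp W$ onto $U$ therefore converges uniformly to a block diagonal matrix. Its blocks are

$$\begin{pmatrix}h&\mp\sigma_i\\ \mp\sigma_i&h\end{pmatrix},\qquad\sigma_i=\chi(g_{e_i}),\qquad h=\frac{\mu+\sqrt{\mu^2-4b}}2\ge\sqrt b+\sqrt y,$$

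where $h$ solves the tree recursion $h=\mu-b/h$.

The eliminated block is positive definite, and the subdivision leaves its rows unchanged. Put $x=\lambda-d$ and $t=\sqrt{b-1}$. It suffices to show that

$$\begin{pmatrix}h\pm1&0&\mp t\\0&h\pm1&\mp\sigma_it\\ \mp t&\mp\sigma_it&\mu\mp(2+x)\end{pmatrix}$$

is positive definite, uniformly in $x$. This amounts to $(h\pm1)\{\mu\mp(2+x)\}>2(b-1)$ with a fixed margin. Since $0\le x\le c_0\sqrt y$,

$$\begin{aligned}(h+1)(\mu-2-x)&\ge(\sqrt b+1+\sqrt y)(2\sqrt b-2-x)\ge2(b-1)+(\sqrt b-1)\sqrt y,\\(h-1)(\mu+2+x)&\ge(\sqrt b-1+\sqrt y)(2\sqrt b+2)\ge2(b-1)+4\sqrt y.\qquad\square\end{aligned}$$

Fix this $R$ and a corresponding graph from Lemma 1.

### 2.3 An exact identity

A *probe* is a vector $z=\sum_{i=1}^r\pm\chi(h_i)s_{e_i}$, where $r\le4$, $h_i\in\Lambda$, and the edges are at mutual distance at least $R$. For $\tau\in\Lambda\setminus\{0\}$, put $\pi_\tau=\{1-\chi(\tau)\}/2$.

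An *atom* is a function of $\chi$ of one of the forms

$$\pm\chi(g)\qquad\text{or}\qquad\pi_\tau\,z^\top G_\lambda z,$$

with $z$ a probe and $\lambda\in\mathcal I$. An expression with a factor $\pi_\tau$ is defined as zero wherever $\pi_\tau=0$, in particular at the trivial character. Let $\mathcal C(Q)$ consist of the nonnegative combinations of at most $Q$ atoms whose coefficients sum to at most $Q$.

The next lemma produces negative signs from a trace identity, in the spirit of Foster's (1949) theorem on effective resistances.

**Lemma 3.** *For all edges $e,f$, all $\tau\ne0$ and all $\lambda\in\mathcal I$, both $\pm\pi_\tau\delta_e^\top G_\lambda\delta_f$ belong to $\mathcal C(Cm)$.*

*Proof.* Write $G=G_\lambda$. Let $P=(v_0,\dots,v_\ell)$ be a non-backtracking path with $\ell=2r+1$ and $r\in\{R,6R\}$. Let $x_i$ be $\mathbf 1_{v_i}$ times the product of the signs along $P$ from $v_0$ to $v_i$. By the girth condition,

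$$s_P=x_0+x_1,\qquad z_P=x_0+x_1-x_{\ell-1}-x_\ell$$

are probes.

*Negative squares.* The average of $x_ix_j^\top$ over all such paths of length $\ell$ is $\varphi_{|i-j|}(W)/m$, where

$$\varphi_0=1,\qquad\varphi_1(x)=x/d,\qquad b\varphi_{j+1}(x)=x\varphi_j(x)-\varphi_{j-1}(x).$$

The averages of $z_Pz_P^\top$ and $s_Ps_P^\top$ are thus $q_1(W)/m$ and $q_2(W)/m$, with

$$q_1=4+4\varphi_1-2\varphi_{\ell-2}-4\varphi_{\ell-1}-2\varphi_\ell,\qquad q_2=2+2\varphi_1.$$

At $x=\lambda\ge d$ the recursion reads

$$b(\varphi_{j+1}-\varphi_j)=(\varphi_j-\varphi_{j-1})+(\lambda-d)\varphi_j.$$

So $\varphi_j(\lambda)$ is nondecreasing in $j$, and $\nu=-q_1(\lambda)/q_2(\lambda)$ lies in $[0,C]$. The function $q(x)=\{q_1(x)+\nu q_2(x)\}/(\lambda-x)$ is a polynomial, and

$$\operatorname{avg}_P\big(z_P^\top Gz_P+\nu\,s_P^\top Gs_P\big)=\operatorname{tr}q(W)/m.$$

The right side is bounded. It does not depend on $\chi$, because the degree of $q$ is less than the girth. Multiply by $\pi_\tau$ and by the number of paths, which is at most $Cm$. Isolating one term gives

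$$-\pi_\tau z_P^\top Gz_P\in\mathcal C(Cm).\tag{S2}$$

*Cross terms.* Suppose the four end edges of $P$ and $P'$ are at mutual distance at least $R$. Then $z_P\pm\chi(g)z_{P'}$ is a probe for every $g$. Expanding its quadratic form and applying (S2) twice gives

$$\pm\pi_\tau\chi(g)\,z_P^\top Gz_{P'}\in\mathcal C(Cm).\tag{S3}$$

*Reduction to distant edges.* Let $e=(u,v)$. For each nearby vertex, multiply its coordinate vector by the sign of the path to it from $u$. Let $D_i$ be the average of these vectors at depth $i$ on the $u$ side of $e$, minus their average at depth $i$ on the $v$ side. Then $D_0=\delta_e$ and, with $D_{-1}=-D_0$,

$$WD_i=D_{i-1}+bD_{i+1},\qquad0\le i<6R.$$

By induction, $D_i=\beta_i\delta_e+(\lambda I-W)y_i$, where $y_i$ is a combination of $D_0,\dots,D_{i-1}$ with bounded coefficients. Here $\beta_{-1}=-1$, $\beta_0=1$ and $b\beta_{i+1}=\lambda\beta_i-\beta_{i-1}$. As above, $\beta_i\ge1$ for $i\ge0$.

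The vector $D_{r-1}+D_r$ is an average of terms $\chi(g)z_P$ over the paths of length $2r+1$ with middle edge $e$. Dividing by $\beta_{r-1}+\beta_r$ gives

$$\delta_e=\bar z_e+(\lambda I-W)\bar y_e.$$

Here $\bar z_e$ is a bounded combination of these terms, and $\bar y_e$ is a bounded combination of $O(1)$ vectors of the form $\chi(g)\mathbf 1_u$. Doing the same for $f$,

$$\delta_e^\top G\delta_f=\bar z_e^\top G\bar z_f+\bar z_e^\top\bar y_f+\bar y_e^\top\bar z_f+\bar y_e^\top(\lambda I-W)\bar y_f.$$

The last three terms, multiplied by $\pi_\tau$, are bounded combinations of $O(1)$ functions $\chi(g)$.

If $e$ and $f$ are at distance at least $3R$, take $r=R$ for both. Otherwise take $r=R$ for $e$ and $r=6R$ for $f$. In the second case, the end edges for $e$ lie within distance $4R$ of $f$, while those for $f$ are at distance $6R-1$ from it. In both cases (S3) applies to every term of $\bar z_e^\top G\bar z_f$. $\square$

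Fix a vertex $u_0$ and define

$$F_\lambda(\chi)=\mathbf 1_{u_0}^\top G_\lambda(dI-W)\mathbf 1$$

for nontrivial $\chi$, with $F_\lambda=0$ at the trivial character. We claim that

$$\pm F_\lambda\in\mathcal C(Cm^3).\tag{S4}$$

Indeed, $(dI-W)\mathbf 1=2\sum_{e:g_e\ne0}\pi_{g_e}\delta_e$. When $\pi_{g_e}=1$ and $e=(u,v)$, we have

$$2\mathbf 1_{u_0}=\delta_e-(\mathbf 1_u-\mathbf 1_{u_0})-(\mathbf 1_v-\mathbf 1_{u_0})=\sum_fn_{ef}\delta_f.$$

The last step telescopes along the spanning tree, where the labels vanish. The integers $n_{ef}$ do not depend on $\chi$ and satisfy $|n_{ef}|\le2$. Hence $F_\lambda=\sum_{e,f}n_{ef}\pi_{g_e}\delta_f^\top G_\lambda\delta_e$, and Lemma 3 proves (S4). Only atoms with this same $\lambda$ occur.

In particular, $1-F_d$ is exactly the indicator of the trivial character.

### 2.4 From the identity to a sparse matrix

A node of bounded degree cannot be joined directly to many others. The next lemma provides an exact substitute.

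**Lemma 4.** *Let $s\ge2$, and prescribe numbers $Z_{ij}$, $0\le i<j\le s$, of modulus at most $cs^{-4\log_2(3d)}$. There is a symmetric matrix $Y$ of order at most $Cs^2$, with zero diagonal, degree at most three and entries of modulus at most $1/(3d)$, such that $[(I-Y)^{-1}]_{ij}=Z_{ij}$. The nodes $0,\dots,s$ have degree one.*

*Proof.* Attach each node $i$ to the top of its own complete binary tree of depth $\lceil\log_2s\rceil$. Give all these edges weight $1/(3d)$. For this forest, the entry of $(I-Y)^{-1}$ between $i$ and any of its leaves has a common value $\zeta\ge(3d)^{-2}s^{-\log_2(3d)}$.

For each $i<j$, join a leaf of tree $i$ to a leaf of tree $j$ with weight $t_{ij}$, using no leaf twice. Restrict to $\|t\|_\infty\le\zeta^2/8$, which is at most $1/(3d)$. Then $\|Y\|\le1/d\le1/3$, and the resolvent identity gives

$$[(I-Y)^{-1}]_{ij}=\zeta^2t_{ij}+r_{ij}(t),\qquad|r_{ij}(t)|\le4\|t\|_\infty^2.$$

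If $|Z_{ij}|\le\zeta^4/16$, the continuous map $t\mapsto\zeta^{-2}\{Z-r(t)\}$ sends this cube into itself. Brouwer's theorem gives a fixed point. $\square$

We call $I-Y$ a *junction*. Suppose a node $o$ is to be coupled to other nodes $n_1,\dots,n_s$, with repetitions allowed, by small entries $x_i$. Instead, join junction node $0$ to $o$ and junction node $i$ to $n_i$, by entries $\eta$. Prescribe $Z_{0i}=-x_i/\eta^2$ and $Z_{ij}=0$ for $1\le i<j$. Add $\eta^2[(I-Y)^{-1}]_{ii}\le2\eta^2$ to the diagonal entry of the node attached to $i$.

Eliminating the junction then produces exactly the desired couplings. A sign placed on the edge at $n_i$ multiplies the $i$th coupling by that sign.

**Lemma 5.** *Let $1/d\le\theta_0<\theta<1$ and $a=1+(\theta_0+\theta)/2$. Let $f\in\mathcal C(Q)$ with $Q\ge m$, and suppose $\mu\le\theta_0\lambda$ for every $\lambda$ in its atoms. Put $D=1+8\log_2(3d)$.*

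*For $0\le\varepsilon\le cQ^{-D}$ there is a matrix $\Theta$ satisfying (a) and (b), on at most $CQ^2N$ nodes $O\cup H$, with $O=\Lambda$. Its marginal concentration matrix on $O$ has eigenvectors $\chi$ and eigenvalues $a-\varepsilon f(\chi)$. Moreover $\Theta_{HH}\preceq aI$, and*

*(P) each node of $O$ has exactly one neighbour; this neighbour lies in $H$ and has exactly one other neighbour, also in $H$.*

*The constants may depend on $\theta-\theta_0$.*

*Proof.* We describe $\Theta$ by a smaller weighted and labelled graph. A *plain* vertex stands for the space $\mathbb R^\Lambda$ with its standard basis. A vertex of *type $\tau$* stands for the subspace $\{x:x(g+\tau)=-x(g)\}$, with basis vectors $(\mathbf 1_g-\mathbf 1_{g+\tau})/\sqrt2$. Diagonal blocks are scalar. An edge with weight $t$ and label $h$ stands for $t$ times translation by $h$, compressed to the two spaces.

An edge between vertices of the same type adds one to the degrees of the corresponding nodes. An edge between a plain vertex and a vertex of type $\tau$ adds one at the plain end and two at the other. No other edges are used.

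In the character basis, $\Theta$ splits into matrices $\Theta(\chi)$. These have entries $t\chi(h)$, and vertices of type $\tau$ are deleted when $\chi(\tau)=1$. Spectra and Schur complements can therefore be computed one character at a time.

Put $\eta=(\theta-\theta_0)/6$. Start with a plain vertex $o$, which represents $O$, and ignore its degree for now.

*Resolvent terms.* Consider a term $\nu\pi_\tau z^\top G_\lambda z$ of $f$, with $z=\sum_{i\le r}\pm\chi(h_i)s_{e_i}$. Add a copy of $I-W'/\lambda$ on vertices of type $\tau$. To each subdividing vertex attach, by an entry $\eta$, a relay vertex of type $\tau$ with diagonal entry one. Raise the diagonal entry of the subdividing vertex by $\eta^2$. Couple $o$ to the $i$th relay by $\pm x\chi(h_i)$, with the signs of $z$.

By (S1), eliminating these vertices subtracts from the entry at $o$

$$\pi_\tau\Big\{rx^2+\frac{\lambda\eta^2x^2}{b-1}\big(r+z^\top G_\lambda z\big)\Big\}.$$

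Choose $x^2=\varepsilon\nu(b-1)/(\lambda\eta^2)$. This gives $\varepsilon$ times the required term, plus a surplus that is a bounded multiple of $\varepsilon\nu\pi_\tau$. We cancel the surplus by adding terms of the form $\pm\nu'\chi(g)$ to those treated next.

*Character terms.* For each term $\pm\nu\chi(g)$, add a plain vertex with diagonal entry one. Couple it to $o$ twice, by $x$ and by $\pm x\chi(g)$, where $x^2=\varepsilon\nu/2$. Eliminating it subtracts $\varepsilon\nu\{1\pm\chi(g)\}$.

Absorb the constants in the diagonal entry of $o$, which becomes $a+O(\varepsilon Q)$. The Schur complement at $o$ is now exactly $a-\varepsilon f(\chi)$.

*Degrees and size.* There are at most $CQ$ couplings at $o$, each of modulus at most $C\sqrt{\varepsilon Q}$. The bound on $\varepsilon$ lets us replace them by a junction of plain vertices, with the labels placed on its outgoing edges. Relay nodes and subdividing nodes then have degree three, and all nodes have degree at most $d$. Property (P) holds, and there are at most $C(Q^2+Qm)N$ nodes.

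*Spectrum.* Write $I-\Theta(\chi)$ as a block diagonal matrix plus a remainder. The blocks are the matrices $W'/\lambda$, the matrix $Y$, zeros, and the entry $1-a$ at $o$. By Lemmas 2 and 4, all but the last have norm at most $\theta_0$. The remainder has absolute row sums at most $3\eta$. Hence

$$\|I-\Theta\|\le a-1+3\eta=\theta,\qquad\|I-\Theta_{HH}\|\le\theta_0+3\eta=a-1.\qquad\square$$

**Proof of part (i).** Since $\theta>2\sqrt b/d$, we can choose $y$ with $\theta_0=\mu/d<\theta$. Apply Lemma 5 to $f=\pm(F_d-1)$. By (S4) and Lemma 1, we may take $Q\le k^C$. This gives the marginal concentration matrices $aI\pm\varepsilon J$. Changing the signs of variables in $O$ turns $J$ into $vv^\top$. $\square$

### 2.5 Proof of part (ii)

We use a Hodge-type Laplacian built from commuting left and right multiplications, as in the square complexes of Dinur et al. (2022).

Take the group $\mathrm{PSL}_2(\mathbb F_q)$, of order $N$, and put $u=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. By Selberg's theorem, its Cayley graphs with generators $u,u^\top$ have a spectral gap bounded below uniformly in $q$ (see Lubotzky, 1994). Choose $i\in\mathbb F_q$ with $i^2=-1$. The elements

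$$\tau_1=\operatorname{diag}(i,-i),\qquad\tau_2=\tau_1u,\qquad\tau_3=\tau_1u^\top$$

have trace zero and are therefore involutions. Each of $u,u^\top$ is a product of two of them, so they also have a uniform gap.

Let $E_j$ and $E'_j$ project onto the functions that are odd under left and under right multiplication by $\tau_j$, respectively. Every $E_j$ commutes with every $E'_l$. Both $\Delta=\sum_jE_j$ and $\Delta'=\sum_jE'_j$ vanish on $\mathbf 1$ and are at least $cI$ on $\mathbf 1^\perp$.

Define $Xx=(E_jx)_j\in\bigoplus_j\operatorname{ran}E_j$, and define $X'$ likewise. Put

$$\mathsf X=\begin{pmatrix}X\\X'\end{pmatrix},\qquad\mathsf H=\begin{pmatrix}XX^\top+\Delta'&0\\0&X'X'^\top+\Delta\end{pmatrix},$$

where $\Delta$ and $\Delta'$ act on each summand. All summands are orthogonal to $\mathbf 1$, so $\mathsf H\succeq cI$. Moreover $\mathsf H\mathsf X=\mathsf X(\Delta+\Delta')$ and $\mathsf X^\top\mathsf X=\Delta+\Delta'$. Consequently

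$$\mathsf X^\top\mathsf H^{-1}\mathsf X=I-J.$$

For $0<t\le1$, the matrix

$$\mathsf M=\begin{pmatrix}2I&t\mathsf X^\top\\t\mathsf X&\mathsf H\end{pmatrix}$$

thus has Schur complement $(2-t^2)I+t^2J$ on its first $N$ nodes. In bases of normalized two-point differences, it has order $4N$, bounded degree and bounded entries.

Its smallest eigenvalue is bounded below by an absolute constant. This follows from the block inversion formula, since its norm is bounded above while a diagonal block and the corresponding Schur complement are bounded below.

It remains to reduce the degree. Fix a small absolute constant $\zeta>0$. Replace each edge $xy$ by a new node with diagonal entry one, coupled to $x$ by $\sqrt{\zeta|\mathsf M_{xy}|}$ and to $y$ by $-\operatorname{sgn}(\mathsf M_{xy})\sqrt{\zeta|\mathsf M_{xy}|}$. Replace the couplings at each old node by a junction, with $d=3$ and $\eta=1/10$. Choose the old diagonal entries so that eliminating all new nodes leaves $\zeta\mathsf M$.

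The result has degree at most three, at most $CN$ nodes, bounded entries and property (P). Its block on the new nodes is within $1/3$ of the identity. By block inversion again, its spectrum lies in a fixed positive interval. Rescaling, varying $t$ and changing signs complete the proof. $\square$

## 3 Proof of Proposition 3

*From marginals to coarsening.* Let $\Theta$ satisfy (a), (b) and (P), on at most $p/2$ nodes $O\cup H$. Let $\Omega$ be its marginal concentration matrix on $O$. Assign one pair of fine coordinates to each node.

For truncation, place the variables of $O$ first in their pairs and those of $H$ second. Make every other coordinate independent, with concentration $1-\theta$ if it is kept and $1+\theta$ if it is discarded. The coordinates in each pair are then uncorrelated and ordered by variance, as Karhunen–Loève scores are.

For merging, let $S_x$ and $D_x$ be the normalized sum and difference in pair $x$. Give $(S_O,D_H)$ the concentration matrix $\Theta$. Independently, give $S_H$ the concentration matrix $\Theta_{HH}$, give $D_O$ the concentration matrix $\Theta_{OO}$, and make unused coordinates standard normal.

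This change of coordinates is orthogonal, so (a) holds. In the original coordinates, edges within $H$ are duplicated in parallel, and each edge between $O$ and $H$ becomes a $K_{2,2}$. By (P), the nodes of these $K_{2,2}$ have degree at most three, so (b) holds.

In both cases

$$\Theta^{\rm c}=\Omega\oplus\Omega_0.\tag{S5}$$

Changing the signs of variables in $O$ alters neither $\Omega_0$ nor the absolute values of the entries of $\Theta^{\rm f}$.

*A testing bound.* Suppose $\Omega=aI+\varepsilon(J+\Xi)$, where $\varepsilon>0$, $\|\Xi\|\le1/N$ and $N$ is large. By Hoeffding's inequality and a union bound, there are $e^{cN}$ vectors $v\in\{\pm N^{-1/2}\}^N$ with pairwise inner products of modulus at most $1/2$. The corresponding sign changes give matrices $\Omega_v$ with

$$\|\Omega_v-\Omega_{v'}\|\ge\varepsilon(\sqrt3/2-2/N)\ge\varepsilon/2,\qquad\|\Omega_v-\Omega_{v'}\|_F\le4\varepsilon.$$

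By (a), the covariance matrices are $c\varepsilon$-separated. The Kullback–Leibler divergences between the laws of the coarse samples are at most $Cn\varepsilon^2$. If $n\varepsilon^2\le cN$, Fano's inequality (Tsybakov, 2009) shows that every test for $v$ has average error probability at least $1/2$. Therefore

$$\mathcal R^{\rm c}\ge c\varepsilon\qquad\text{whenever }n\varepsilon^2\le cN.\tag{S6}$$

*Part (i).* Use Proposition 2(i) with the largest $N=2^k$ such that $2Nk^C\le n\wedge p$. Take $\varepsilon=\min(k^{-C},c\sqrt{N/n})$ in (S6). The claim follows because $r_{n,p}=\sqrt{(n\wedge p)/n}$.

*Part (iii).* Consecutive primes congruent to 1 modulo 4 have bounded ratios. We can thus use Proposition 2(ii) with $N\asymp n\wedge p$ and $\varepsilon=c\sqrt{N/n}$.

*Part (ii).* We extrapolate to $F_d$ from resolvents that are realizable below the threshold. Fix a small $\zeta>0$ and put $y=\zeta\sqrt b/d$. For small $\zeta$ we have $[d+\zeta,d+2\zeta]\subset\mathcal I$, and

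$$\frac1d\le\theta_0:=\frac{\mu}{d+\zeta}=\frac{2\sqrt b}{d}\cdot\frac{d+\zeta/2}{d+\zeta}<\frac{2\sqrt b}d.$$

Choose $\theta$ strictly between $\theta_0$ and $2\sqrt b/d$. Let $\kappa'<\kappa_d$ be the corresponding condition number.

For $j=1,\dots,q$, set

$$\lambda_j=d+\zeta(1+j/q),\qquad c_j=\prod_{i\ne j}\frac{\lambda_i-d}{\lambda_i-\lambda_j}.$$

Then $\sum_j|c_j|\le(4q)^{q-1}/(q-1)!\le(4e)^q$. Comparing residues and the value at $x=d$ gives

$$\sum_jc_j\frac{d-x}{\lambda_j-x}=1-\prod_j\frac{\lambda_j-d}{\lambda_j-x}.$$

Let $f=\sum_jc_jF_{\lambda_j}-1$, which equals $-1$ at the trivial character. At every other character we have $\lambda_j-\|W\|\ge1/10$, so $|f|\le\sqrt m\,(20\zeta)^q$. Choose the least $q$ that makes this bound at most $1/N$.

By (S4), $f\in\mathcal C(Q)$, where for large $k$

$$Q=Cm^3(4e)^q\le N^{2\log(4e)/\log\{1/(20\zeta)\}}.$$

The exponent $D$ in Lemma 5 depends only on $d$. For $\zeta$ small enough in terms of $d$ and $\omega$, and for $k$ large, that lemma therefore realizes $aI+\varepsilon(J+\Xi)$ with $\|\Xi\|\le1/N$. It does so for every $0<\varepsilon\le N^{-\omega/2}$, on at most $N^{1+\omega/2}$ nodes.

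Take the largest $N=2^k$ with $2N^{1+\omega/2}\le n\wedge p$, and apply (S6) with $\varepsilon=\min(N^{-\omega/2},c\sqrt{N/n})$. This proves the bound at $\kappa'$. The model class increases with $\kappa$, so the bound holds for all $\kappa\ge\kappa'$. $\square$

## 4 Proof of Proposition 4

By (2),

$$\|\hat{\mathbf A}-\mathbf A\|\le\|\hat\Sigma^{\rm c}-\Sigma^{\rm c}\|\int\|\phi(t)\|_2^2\,\|\psi(t)\|_2^2\,dt,$$

and the integral does not depend on $M$. The Davis–Kahan inequality $\|\hat\Pi-\Pi\|\le2\|\hat{\mathbf A}-\mathbf A\|/\gamma$ proves (i).

For (ii), we have $\mathbf A=\Sigma^{\rm c}\int\phi^4$. Use Proposition 2(i) with the largest $N=2^k$ such that $2Nk^C\le p$. Take $\varepsilon=(\log p)^{-C'}$, with $C'$ so large that $\varepsilon\le k^{-C}$ and $p\varepsilon^2\le cN$.

In (S5), $\Omega_0=(1-\theta)I$ for truncation and $\Omega_0=\Theta_{HH}\oplus I$ for merging. In both cases $\Omega_0\preceq aI$. Hence $\Pi=vv^\top\oplus0$, and the eigengap is at least $c\varepsilon$. Over the family of vectors used for (S6), these projections are $\sqrt3/2$ apart. The same application of Fano's inequality proves (ii).

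For (iii), use Proposition 2(ii) with $N\asymp p$ and a constant $\varepsilon$. Under truncation we again have $\Omega_0=(1-\theta)I\preceq aI$, and Fano's inequality applies for $n\le cp$. $\square$
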